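# Geodesic Exponential Kernels: A Gap Below the Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feragen, Lauze and Hauberg proved that a complete Riemannian manifold is Euclidean if its geodesic Gaussian kernel is positive definite at every bandwidth. We show that the exponent 2 in this theorem can be lowered. There is an absolute constant $q_0<2$ such that the same conclusion holds for $\exp(-\lambda d^q)$ whenever $q_0\le q\le 2$, in every dimension and with no assumption on curvature or topology. This follows from a rigidity theorem that holds exactly for $q>1$: if the kernel is positive definite at every bandwidth and all triangles are nearly Euclidean, then the manifold is Euclidean. We also show that, unlike in the Gaussian case, Gram matrices of bounded size cannot detect the obstruction.

## 1 Introduction

The geodesic distance $d$ of a data manifold suggests the kernels

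$$k_q(x,y)=\exp\big(-\lambda\, d(x,y)^q\big),\qquad \lambda,q>0. \tag{1}$$

Call $k_q$ *valid* if it is positive definite (PD) for every $\lambda>0$, so that the bandwidth can be chosen freely. Feragen, Lauze and Hauberg [4] showed that a valid Gaussian kernel ($q=2$) forces a geodesic space to be flat and a complete Riemannian manifold to be Euclidean. The Laplacian kernel ($q=1$) is valid on spheres and hyperbolic spaces.

One might hope to accommodate a little curvature by taking $q$ a little below 2. For geodesic metric spaces this works: $k_q$ is valid on the plane with the $\ell_q$ norm, which is not flat when $1\le q<2$. We prove that it does not work for Riemannian manifolds. Table 1 summarizes the results.

- There is an absolute constant $q_0<2$ such that, for $q_0\le q\le2$, the only complete manifolds with a valid $k_q$ are the Euclidean spaces (Theorem 1).
- For every $q>1$, a complete manifold with a valid $k_q$ and nearly Euclidean triangles is Euclidean (Theorem 2). This fails for $q=1$ (Theorem 3).
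- For every $q<2$ and every $N$, there is a curved complete manifold on which all $N$-point Gram matrices of $k_q$ are positive semidefinite at every bandwidth (Theorem 3).

| Exponent | Geodesic spaces | Complete manifolds | Complete manifolds with nearly Euclidean triangles |
|---|---|---|---|
| $q=2$ | Yes [4] | Yes [4] | Yes [4] |
| $q_0\le q<2$ | No | **Yes (Thm. 1)** | **Yes** |
| $1<q<q_0$ | No | Not settled here | **Yes (Thm. 2)** |
| $q\le1$ | No | No | No (Thm. 3) |

*Table 1: Does validity of $k_q$ force the space to be flat?*

**Outline.** Section 2 states the results and Section 3 proves them. Section 4 gives applications and credits earlier work. Section 5 concerns numerical tests, and Section 6 describes what remains open.

## 2 Main results and their consequences

Manifolds are smooth, connected and finite-dimensional, and have no boundary. Balls are closed.

**Theorem 1.** *There is an absolute constant $q_0<2$ with the following property. If $M$ is a complete Riemannian manifold and $k_q$ is valid on $M$ for some $q\in[q_0,2]$, then $M$ is isometric to a Euclidean space.*

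To compare a triangle with a Euclidean one, we use the length of a median. For points $a,b,c$ and a midpoint $m$ of $a$ and $b$, put

$$S(a,b;c)=d(c,a)^2+d(c,b)^2-2d(c,m)^2-\tfrac12d(a,b)^2 .$$

This vanishes in Euclidean space.

**Definition.** A geodesic space is *$\varepsilon$-flat* if $|S(a,b;c)|\le\varepsilon\,\mathrm{diam}\{a,b,c\}^2$ for all $a,b,c$ and every choice of midpoint.

The argument of [4] is stable enough to give $\varepsilon$-flatness when $q$ is near 2. But any metric that is uniformly close to the Euclidean one is also $\varepsilon$-flat, however large its curvature. The main step is therefore the following.

**Theorem 2.** *For every $q\in(1,2]$ there is an $\varepsilon(q)>0$, independent of the dimension, such that every $\varepsilon(q)$-flat complete Riemannian manifold on which $k_q$ is valid is isometric to a Euclidean space.*

The idea is that certain signed measures, spread along a thin tube, have very small energy when $q>1$. We place one at each end of a bundle of geodesics. The Cauchy–Schwarz inequality then shows that the curvature between the ends hardly deflects the bundle. Thus curvature has small integrals along lines, and Radon inversion makes the triangles flatter than we assumed. Iterating this improvement gives exact flatness.

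The next result marks two limits of the theory.

**Theorem 3.** *Let $\varepsilon>0$.*

*i) There is a complete, $\varepsilon$-flat surface with nonzero curvature on which the Laplacian kernel is valid.*

*ii) Let $q<2$, $n\ge2$ and $N\in\mathbb N$. There is a complete, $\varepsilon$-flat $n$-manifold with nonzero curvature such that $k_q$ is valid on each of its $N$-point subsets.*

By i), the range $q>1$ in Theorem 2 is optimal. By ii), Theorem 1 cannot be proved from configurations of bounded size, whereas four points suffice for $q=2$.

## 3 Proofs of main results

### 3.1 Kernels and cut points

For finitely supported signed measures $\mu,\nu$ of total mass zero, let

$$\mathcal E(\mu,\nu)=-\sum_{x,y}\mu(x)\nu(y)\,d(x,y)^q .$$

By Schoenberg's theorems [14], the following are equivalent: $k_q$ is valid; $\mathcal E$ is positive semidefinite; $d^{q/2}$ embeds isometrically in a Hilbert space. These properties pass from $q$ to all smaller exponents. They imply

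$$\mathcal E(\mu,\nu)^2\le\mathcal E(\mu,\mu)\,\mathcal E(\nu,\nu). \tag{2}$$

Until Section 3.8, $M$ is complete, $1<q\le2$, and $k_q$ is valid on $M$. We write $\mathbf 1_x$ for the unit mass at $x$.

**Lemma 1.** *Every geodesic of $M$ is minimizing. Hence each $\exp_x$ is a diffeomorphism, with inverse $\log_x$, and $d^2$ is smooth.*

*Proof.* Let $\gamma_1,\gamma_2$ be minimizing unit-speed geodesics from $x$ to $y$, of length $\ell$. Put $x'=\gamma_1(s)$ and $y'=\gamma_2(\ell-s)$. Inequality (2) for $\mathbf 1_{x'}-\mathbf 1_x$ and $\mathbf 1_{y'}-\mathbf 1_y$ gives

$$|d(x',y')^q+\ell^q-2(\ell-s)^q|\le2s^q.$$

Since $q>1$, we get $d(x',y')=\ell-2s+o(s)$.

Let $\beta_s$ be a minimizing unit-speed geodesic from $x'$ to $y'$. Along a sequence $s\to0$, these converge to a minimizing geodesic $\beta$ from $x$ to $y$. Fix a small $\tau>0$. The triangle inequality gives

$$d(x,\beta_s(\tau))\ge d(x,y')-d(\beta_s(\tau),y')=\tau+s-o(s).$$

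By the first variation formula, the left side is $\tau+s\langle\gamma_1'(s),\beta_s'(0)\rangle+O(s^2)$. So $\beta'(0)=\gamma_1'(0)$ and $\beta=\gamma_1$. By symmetry, $\beta=\gamma_2$.

Minimizing geodesics are thus unique. The map sending $y$ to its shortest $\exp_x$-preimage is then continuous, injective and proper. By invariance of domain, it is onto $T_xM$. ∎

This settles dimension one, so we assume $\dim M\ge2$.

### 3.2 Improvement of flatness: Proofs of Theorems 1 and 2

We use two measures of non-flatness:

$$\delta(x,r)=r^{-2}\sup_{|v|,|w|\le r}\big|d(\exp_xv,\exp_xw)^2-|v-w|^2\big|,\qquad \sigma(x,r)=r^{-2}\sup_{a,b,c\in B(x,r)}|S(a,b;c)|.$$

By smoothness, $\delta(x,r)=O(r^2)$ as $r\to0$, locally uniformly in $x$.

Put $A(v,w)=|v|^2+|w|^2-d(\exp_xv,\exp_xw)^2$. Then $2A(v/2,w)-A(v,w)=S(x,\exp_xv;\exp_xw)$. Using this in each variable gives $\delta(x,r)\le\delta(x,r/2)+3\sigma(x,r)$. Hence

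$$\delta(x,r)\le3\sum_{i\ge0}\sigma(x,2^{-i}r). \tag{3}$$

Fix

$$\kappa=(q-1)^2/30,\qquad\alpha=\kappa/20 .$$

**Proposition.** *There is an $\eta_0>0$, depending only on $q$, such that the following holds for $0<\eta\le\eta_0$. If $\delta(y,r)\le\eta(r/R)^\alpha$ for all $y\in B(x,R)$ and all $r\le R$, then $\sigma(x,\eta^3R)\le\eta^{1+4\alpha}$.*

This is proved in Sections 3.3–3.7.

*Proof of Theorem 2.* Fix $\eta\le\eta_0$ with $3\eta^\alpha/(1-2^{-\alpha})\le2^{-\alpha}$, and set $\varepsilon(q)=\eta^{1+4\alpha}/4$. Call a point $x$ *$R$-regular* if $\delta(x,r)\le\eta(r/R)^\alpha$ for all $r\le R$.

Suppose that every point of $B(x,R)$ is $R$-regular. We claim that

$$\sigma(x,r)\le\eta^{1+\alpha}(r/R)^\alpha\qquad\text{for all }r>0.$$

For $r\ge\eta^3R$, this follows from $\sigma\le4\varepsilon(q)$. For smaller $r$, write $r=\eta^3t^{1+3\alpha}R$ with $t<1$. The Proposition, with $(\eta t^\alpha,tR)$ in place of $(\eta,R)$, gives

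$$\sigma(x,r)\le\eta^{1+4\alpha}t^{\alpha(1+4\alpha)}\le\eta^{1+\alpha}(r/R)^\alpha.$$

This proves the claim. By (3) and the choice of $\eta$, the point $x$ is $2R$-regular.

Now fix $o\in M$ and $T>0$. The ball $B(o,T)$ is compact, so all its points are $R_0$-regular for some $R_0=2^{-j}T$. By induction, all points of $B(o,T+R_0-R)$ are $R$-regular for $R=R_0,2R_0,\dots,T$. In particular, $\delta(o,r)\le\eta(r/T)^\alpha$ for $r\le T$. Letting $T\to\infty$ shows that $\exp_o$ preserves distances. ∎

*Proof of Theorem 1.* We claim that for each $\varepsilon>0$, validity of $k_q$ implies $\varepsilon$-flatness once $q$ is close enough to 2, uniformly over all geodesic spaces. Otherwise there are exponents $q_i\to2$ and quadruples $a,b,c,m$ with $\mathrm{diam}\{a,b,c\}=1$ and $|S|>\varepsilon$ that embed in $\mathbb R^3$ with the distances $d^{q_i/2}$. A subsequential limit is a Euclidean triangle, together with the midpoint of a side, for which $|S|\ge\varepsilon$. This is impossible.

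Choose $q_0\in[3/2,2)$ accordingly for $\varepsilon=\varepsilon(3/2)$. If $k_q$ is valid for some $q\in[q_0,2]$, then so is $k_{3/2}$, and Theorem 2 applies. ∎

### 3.3 Approximate vectors

We begin the proof of the Proposition with a normalization. Put $r=\eta^3R$ and take $a,b,c\in B(x,r)$. Write $a=\gamma(-\tau)$ and $b=\gamma(\tau)$, where $\gamma$ is a unit-speed geodesic and $\tau\le r$. The quantity $\Delta(t,s)=S(\gamma(t-s),\gamma(t+s);c)$ is a second difference of $t\mapsto d(c,\gamma(t))^2-t^2$. Therefore

$$2\Delta(0,\tau)=\Delta(0,r)+\Delta(0,r+2\tau)-\Delta(\tau,r+\tau)-\Delta(-\tau,r+\tau).$$

So it suffices to treat segments whose half-length lies in $[r,3r]$. Rescale this half-length to 1, and call the midpoint $o$. Then

$$a=\exp_o(-e_1),\qquad b=\exp_o(e_1),\qquad |e_1|=1,\qquad d(o,c)\le3,$$

and

$$\delta(y,s)\le\eta\min(1,s^\alpha)\qquad\text{whenever } d(o,y)\le\eta^{-3}/4\text{ and } s\le\eta^{-3}/4. \tag{4}$$

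Since $4\alpha<\kappa/4$, it is enough to prove

$$|S(a,b;c)|\lesssim\eta^{1+\kappa/4}\log^4(1/\eta). \tag{5}$$

**Conventions.** The number $\eta$ is small. Constants in $O(\cdot)$ and $\lesssim$ depend only on $q$ and on the constants implicit in the hypotheses of each statement. They never depend on $M$ or its dimension. Let $L$ be a power of 2 in $[\eta^{-2},2\eta^{-2}]$. All points used below lie within $O(L)$ of $o$, so (4) applies to them.

For a unit vector $\xi\in T_xM$, put

$$e(\xi)=L^{-1}\big(\log_o\exp_x(L\xi)-\log_ox\big)\in T_oM .$$

By (4) at $o$, we have $|e(\xi)|=1+O(\eta)$. For $y=\exp_x(t\xi)$ with $t\ge0$, define $U(x,y)=t\,e(\xi)/|e(\xi)|$. Then $|U(x,y)|=d(x,y)$ and $U(o,y)=\log_oy$. This vector is our substitute for $y-x$.

**Lemma 2.**

- **(U1)** *Along a unit-speed geodesic, $U(\gamma(s),\gamma(t))=(t-s)e(\gamma'(0))+O(\eta|t-s|)$.*
- **(U2)** $U(x,z)=U(x,y)+U(y,z)+O\big(\eta(d(x,y)+d(y,z))\big)$.
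- **(U3)** $d(y,z)^2=|U(x,y)-U(x,z)|^2+O\big(\eta\,d(x,y)\,d(x,z)\big)$.
- **(U4)** *For each $x$ and each $V\in T_oM$ with $|V|=O(L)$, there is a point $x\oplus V$ with $U(x,x\oplus V)=V+O(\eta|V|)$.*
- **(U5)** *If the angle between $U(x,y)$ and $U(y,z)$ is $O(\theta)$, where $\theta\ge\eta$, then*
$$d(x,y)+d(y,z)-d(x,z)\lesssim\theta^2\min\{d(x,y),d(y,z)\}.$$

*Proof.* Let $\gamma$ be a unit-speed geodesic and let $d(\gamma(0),z)\le r=O(L)$. The function $g(t)=d(\gamma(t),z)^2$ has derivative $-2\langle\gamma'(t),\log_{\gamma(t)}z\rangle$. So (4) at $\gamma(t)$ gives

$$g(s)=g(t)+(s-t)g'(t)+(s-t)^2+O(\eta r^2),\qquad |s|,|t|\le r.$$

Subtracting the cases $s=r$ and $s=-r$ shows that

$$g'(t)=g'(0)+2t+O(\eta r),\qquad|t|\le r. \tag{6}$$

Integrating along the shorter of two segments issuing from $x$, we obtain

$$d(y,z)^2=|\log_xy-\log_xz|^2+O\big(\eta\,d(x,y)\,d(x,z)\big). \tag{7}$$

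For a unit vector $w\in T_oM$, let

$$f_w(y)=\big(d(y,o)^2+L^2-d(y,\exp_oLw)^2\big)/(2L).$$

By (4), $f_w(y)=\langle\log_oy,w\rangle+O(\eta L)$. By (6), the derivative of $f_w\circ\gamma$ is constant up to $O(\eta)$. Comparing the values at $0$ and $L$ identifies it as $\langle e(\gamma'(0)),w\rangle+O(\eta)$. In particular,

$$f_w(y)-f_w(x)=\langle U(x,y),w\rangle+O(\eta\,d(x,y)).$$

Since $w$ is arbitrary, we obtain (U1), (U2) and

$$U(x,y)=\log_oy-\log_ox+O(\eta L). \tag{8}$$

For (U4), travel the distance $|V|$ from $x$ along the geodesic through $\exp_o(\log_ox+LV/|V|)$, and use (8).

By (8), $\log_o$ preserves distances up to $O(\eta L)$. The same argument applies to $\log_x$. Using both facts on the points $\exp_x(L\xi)$ and $\exp_x(L\xi')$ gives

$$|e(\xi)-e(\xi')|=|\xi-\xi'|+O(\eta) \tag{9}$$

for unit vectors $\xi,\xi'\in T_xM$. Together with (7), this proves (U3).

For (U5), we may assume that $\theta$ is small. By (U1), we may also assume $d(x,y)\le d(y,z)$. Let $p$ lie on the segment from $x$ to $y$. By (U1) and (U2), the angle between $U(p,y)$ and $U(p,z)$ is $O(\theta)$. By (9), so is the Riemannian angle at $p$. Thus $d(\cdot,z)$ decreases along the segment at the rate $1-O(\theta^2)$. ∎

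Define the mixed difference

$$[x,x';y,y']=d(x,y')^2+d(x',y)^2-d(x,y)^2-d(x',y')^2 .$$

If the four points have diameter $D$, then (U2) and (U3) give

$$[x,x';y,y']=2\langle U(x,x'),U(y,y')\rangle+O\big(\eta D\min\{d(x,x'),d(y,y')\}\big). \tag{10}$$

### 3.4 Testing the kernel on thin tubes

Put $W=\eta^{1-\kappa}$. For two pairs of size $W$ at distance 1 from each other, the error in (10) is $\eta^{2-\kappa}$. Validity of the kernel brings it below $\eta^2$.

**Lemma 3.** *If $d(x,x')$ and $d(y,y')$ are $O(W\,d(x,y))$, then*

$$[x,x';y,y']=2\langle U(x,x'),U(y,y')\rangle+O\big(\eta^{2+2\kappa}d(x,y)^2\big).$$

*Proof.* We use only (2), Lemma 2 and (10). These are homogeneous, so assume $d(x,y)=1$. Write $v=U(x,y)$, $X=U(x,x')$ and $Y=U(y,y')$. Let $X^\perp,Y^\perp$ be the components orthogonal to $v$. Set

$$N=\eta^{-3\kappa},\qquad\rho=NW,\qquad\ell=\rho\,\eta^{-1/q}.$$

Both $1-1/q$ and $q+1/q-2$ are at least $15\kappa$. Hence $\eta\ell\ll\rho\ll\ell\ll1$, and

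$$\rho^{q+1}/\ell=\eta\rho\ell^{q-1}\le\eta^{2+2\kappa},\qquad\rho^2\ell\le\eta^{2+2\kappa}. \tag{11}$$

Take multipliers $(n_0,n_1,n_2)=(0,1,N)$ and weights $(m_0,m_1,m_2)=(\frac1N-1,\,1,\,-\frac1N)$. They satisfy $\sum m_j=\sum m_jn_j=0$. Put $x_0=x$, $x_1=x'$ and $x_2=x\oplus NX$, and define $y_0,y_1,y_2$ in the same way. For $t\in\rho\mathbb Z\cap[\ell,2\ell]$, put

$$x_j(t)=x\oplus(tv+n_jX^\perp),\qquad y_j(t)=y\oplus(-tv+n_jY^\perp).$$

Let $\mu$ and $\nu$ be the averages over $t$ of $\sum_jm_j\mathbf 1_{x_j(t)}$ and $\sum_jm_j\mathbf 1_{y_j(t)}$.

*Step 1: each tube has small energy.* By Lemma 2,

$$U(x_j(t),x_k(s))=(s-t)v+(n_k-n_j)X^\perp+O(\eta\ell). \tag{12}$$

Let $\tau=|s-t|$. Suppose first that $\tau\ge C\rho$ for a large constant $C$. Then $d(x_j(t),x_k(s))^2=\tau^2+O(\rho^2+\tau\eta\ell)$. Moreover, by (10) and (12),

$$\begin{aligned}\sum_{j,k}m_jm_k\,d(x_j(t),x_k(s))^2&=-\sum_{j,k}m_jm_k\,[x_0(t),x_j(t);x_0(s),x_k(s)]\\&=O(\eta^2\ell^2+\eta\rho\tau)=O(\eta\rho\ell).\end{aligned}$$

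Taylor expansion of the power $q/2$ at $\tau^2$ now gives

$$\Big|\sum_{j,k}m_jm_k\,d(x_j(t),x_k(s))^q\Big|\lesssim\eta\rho\ell\,\tau^{q-2}+\rho^4\tau^{q-4}.$$

If $\tau<C\rho$, this sum is $O(\rho^q)$. Each value of $\tau$ occurs for a fraction $O(\rho/\ell)$ of the pairs $(s,t)$. Because $q>1$, averaging gives

$$\mathcal E(\mu,\mu)\lesssim\eta\rho\ell^{q-1}+\rho^{q+1}/\ell.$$

The same bound holds for $\nu$. By (2) and (11),

$$|\mathcal E(\mu,\nu)|\lesssim\eta^{2+2\kappa}. \tag{13}$$

*Step 2: removing the averages.* Fix $s$ and $t$. We have $U(x_j(t),y_k(s))=(1-s-t)v+O(\rho)$. By (U3), (12) and its analogue for $y$, the nine distances $d(x_j(t),y_k(s))$ differ by $O(\rho^2+\eta\ell)$ from a number $d_{st}\in[\frac12,2]$. Since $(\rho^2+\eta\ell)^2\lesssim\rho^2\ell$,

$$\sum m_jm_k\,d(x_j(t),y_k(s))^q=q\,d_{st}^{\,q-1}\sum m_jm_k\,d(x_j(t),y_k(s))+O(\rho^2\ell).$$

The vectors $U(x_j,x_j(t))$ and $U(y_k(s),y_k)$ have length $O(\ell)$ and make an angle $O(\eta)$ with $v$. Two applications of (U5) give

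$$d(x_j,y_k)=d(x_j,x_j(t))+d(x_j(t),y_k(s))+d(y_k(s),y_k)+O(\rho^2\ell).$$

The weights annihilate the first and third terms on the right. Put $Z=\sum m_jm_k\,d(x_j,y_k)$. Then $-\mathcal E(\mu,\nu)$ equals $Z$ times the average of $q\,d_{st}^{\,q-1}$, up to $O(\rho^2\ell)$. By (11) and (13), $|Z|\lesssim\eta^{2+2\kappa}$.

*Step 3: returning to four points.* By (U3),

$$d(x_j,y_k)=1-n_j\langle X,v\rangle+n_k\langle Y,v\rangle+O(\rho^2).$$

The weights $m_jm_k$ annihilate every polynomial of degree at most two in $(n_j,n_k)$. Writing $d^2=2d-1+(d-1)^2$, we get

$$\sum m_jm_k\,d(x_j,y_k)^2=2Z+O(\rho^3)=O(\eta^{2+2\kappa}).$$

So the errors $E_{jk}=[x,x_j;y,y_k]-2n_jn_k\langle X,Y\rangle$ satisfy

$$E_{11}-(E_{12}+E_{21})/N+E_{22}/N^2=O(\eta^{2+2\kappa}).$$

By (10), $|E_{jk}|\lesssim\eta W\min(n_j,n_k)$. Hence the last three terms on the left are $O(\eta W/N)=O(\eta^{2+2\kappa})$. This gives the required bound on $E_{11}$. ∎

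### 3.5 A plane through the triangle

The rest of the argument is two-dimensional. Choose a plane $\Pi\subset T_oM$ containing $e_1$ and $\log_oc$. Identify it with $\mathbb R^2$, with $e_1$ as first basis vector. Put

$$\Sigma=[-L,L]^2,\qquad\omega=\eta\log^2(1/\eta).$$

For a field $h$ of symmetric bilinear forms on $\Sigma$, write

$$Q(p,p')=\int_0^1h_{p+tz}(z,z)\,dt,\qquad z=p'-p .$$

**Lemma 4.** *There are a map $F:\Sigma\to M$ and a piecewise constant field $h=O(\omega)$ such that $F(0)=o$, $F(-e_1)=a$, $F(e_1)=b$, and*

$$U(F(p),F(p'))=z+O(\omega|z|+\eta^4), \tag{14}$$

$$d(F(p),F(p'))^2=|z|^2+Q(p,p')+O(\omega^2|z|^2+\eta^4). \tag{15}$$

*Proof.* At level $i$, triangulate $\Sigma$ by the square grid of mesh $2^{-i}L$ and its diagonals of slope 1. Put $F=\exp_o$ on the vertices of level 0. Inductively, map the midpoint of each edge to the midpoint of the images of its ends. Let $r$ be the largest mesh not exceeding $\eta^{1+3/\alpha}$. Stop at the first level $J$ whose mesh is at most $\eta^4r$, so that $J=O(\log(1/\eta))$. At the remaining points of $\Sigma$, let $F$ take its value at a nearest vertex. The values at $0$ and $\pm e_1$ are as required.

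On the edges of level 0, (8) gives $U(F(p),F(p'))=z+O(\eta L)$. An edge of level $i+1$ is either half of an edge of level $i$ or a midline of a triangle of level $i$. By (U1) and (U2), its vector $U$ is half that of the corresponding parallel edge, up to $O(\eta2^{-i}L)$. By induction, $U=z+O(\eta J|z|)$ on the edges of all levels.

Any two vertices $p,p'$ are joined by $O(J)$ edges, of various levels, with total length $O(|z|)$. So (U2) gives, for all $p,p'\in\Sigma$,

$$U(F(p),F(p'))=z+O(\eta J|z|+\eta^4r). \tag{16}$$

This proves (14).

Let $T$ be a triangle of mesh $r$, with vertices $p_0,p_1,p_2$. Let $A_T$ be the linear map sending $p_i-p_0$ to $\log_{F(p_0)}F(p_i)$. By (4), Lemma 2 and (8) also hold with $(F(p_0),r,\eta^4)$ in place of $(o,L,\eta)$. Thus $\log_{F(p_0)}$ preserves distances and midpoints up to $O(\eta^4r)$ on a ball of radius $O(r)$. Induction over the remaining levels gives $\log_{F(p_0)}F(p)=A_T(p-p_0)+O(\eta^4Jr)$ on $T$. Hence

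$$d(F(p),F(p'))=|A_Tz|+O(\eta^4Jr),\qquad p,p'\in T. \tag{17}$$

Define $h(z,z)=|A_Tz|^2-|z|^2$ on $T$, assigning each shared edge or vertex to one adjacent triangle. Comparing (16) and (17) on the three sides gives $h=O(\eta J)$.

If $|z|<\eta^2r$, then (15) is immediate. Otherwise, bisect $[p,p']$ repeatedly until the pieces have length in $[\eta^2r,2\eta^2r)$. By (16) and (U5), each of the $O(J)$ rounds increases the sum of the distances between consecutive images by $O(\eta^2J^2|z|)$. On a piece lying in one triangle, (17) holds with relative error $O(\eta^2J)$. There are $O(1+|z|/r)$ other pieces, each contributing an error $O(\eta^2r)$. Therefore

$$d(F(p),F(p'))=\int_0^1\sqrt{|z|^2+h_{p+tz}(z,z)}\,dt+O(\eta^2J^3|z|+\eta^2r).$$

Expanding the square root and squaring gives (15). ∎

We record three estimates for $Q$. First, if $s\ge\eta$ and $|u|\le s$, then

$$|Q(p+u,p'+u)-Q(p,p')|\lesssim\omega|z|\,(s+\omega|z|). \tag{18}$$

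For $|z|\le s$, this follows from $h=O(\omega)$. For $|z|>s$, move one endpoint at a time and use (U3), (14) and (15).

Second, let $\ell\ge1$, let $|z|$ be comparable to $\ell$, and let $|u|,|u'|\lesssim W\ell$. Lemmas 3 and 4 give

$$|Q(p+u,p'+u')-Q(p+u,p')-Q(p,p'+u')+Q(p,p')|\lesssim\omega^2\ell^2. \tag{19}$$

Third, fix a smooth radial probability density $\phi$ supported in the unit disc, and let $\phi_\rho=\rho^{-2}\phi(\cdot/\rho)$. Put

$$h^\rho=h*\phi_\rho,\qquad\bar h=h*\phi_W*\phi_W .$$

The associated functions $Q^\rho$ and $\bar Q$ are averages of the translates $Q(p-u,p'-u)$, so they also satisfy (19). For $\ell\ge1$, $\rho=W\ell$ and $|z|\lesssim\ell$, we claim that

$$|\nabla^kQ^\rho(p,p')|\lesssim\omega\ell\rho^{1-k},\qquad k=2,3. \tag{20}$$

To see this, differentiate under the integral. The terms in which some derivative falls on the arguments $(z,z)$ obey (20), because $|\nabla^ih^\rho|\lesssim\omega\rho^{-i}$ and $\rho\le\ell$. The other terms are integrals of $\partial^\beta h^\rho_{p+tz}(z,z)$, with $|\beta|=k$, against polynomials in $t$. Since $\int\partial^\beta\phi_\rho=0$, we have for $0<\tau\le1$

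$$\int_0^\tau\partial^\beta h^\rho_{p+tz}(z,z)\,dt=\frac1\tau\int\partial^\beta\phi_\rho(u)\,\big(Q(p-u,p+\tau z-u)-Q(p,p+\tau z)\big)\,du .$$

By (18) and $\omega\ell\le\rho$, this is $O(\omega\ell\rho^{1-k})$. Integration by parts in $t$ proves (20). By averaging, $\bar Q$ satisfies (20) with $\ell=1$.

### 3.6 Curvature

For a smooth field $h$, let

$$K[h]=\partial_2^2h_{11}-2\partial_1\partial_2h_{12}+\partial_1^2h_{22}.$$

Up to a constant factor, this is the linearized Gauss curvature. It does not depend on the choice of orthonormal coordinates. Write $K^\rho=K[h^\rho]$ and $\bar K=K[\bar h]$, and put $\zeta=\eta^{\kappa/4}$. Note that

$$W\le\zeta,\qquad\omega\le\zeta^3W. \tag{21}$$

**Lemma 5.** *Every triangle $T$ in the disc $\{|p|\le4\}$ satisfies $\big|\int_T\bar K\big|\lesssim\omega\zeta\log^2(1/\eta)$.*

*Proof. Step 1: integrals along lines.* Let $W\le\rho\le2/\zeta$ and $\ell=\rho/W$. Then $\max(1,\rho)\le\ell\ll L$. Consider a segment within distance $O(\ell)$ of the origin, with length comparable to $\ell$. Choose orthonormal coordinates in which its ends are $p=(t_1,0)$ and $p'=(t_2,0)$. Moving the ends to $(t_1,u)$ and $(t_2,w)$ turns $Q^\rho$ into

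$$\int_0^1\Big((t_2-t_1)^2h^\rho_{11}+2(t_2-t_1)(w-u)h^\rho_{12}+(w-u)^2h^\rho_{22}\Big)\,ds,$$

with $h^\rho$ evaluated at $(1-s)(t_1,u)+s(t_2,w)$. Differentiating at $u=w=0$ and integrating by parts gives

$$\partial_u\partial_wQ^\rho=\frac1{t_2-t_1}\int_{t_1}^{t_2}(t-t_1)(t_2-t)K^\rho(t,0)\,dt-h^\rho_{22}(p)-h^\rho_{22}(p').$$

Compare this derivative with the mixed difference of step $\zeta\rho$. By (19), (20) and (21),

$$|\partial_u\partial_wQ^\rho|\lesssim\frac{\omega^2\ell^2}{(\zeta\rho)^2}+\zeta\rho\cdot\frac{\omega\ell}{\rho^2}\lesssim\frac{\omega\zeta\ell}\rho .$$

The two endpoint terms are $O(\omega)$, which is smaller. Thus

$$\Big|\int_{t_1}^{t_2}(t-t_1)(t_2-t)K^\rho\,dt\Big|\lesssim\omega\zeta\ell^2/\rho. \tag{22}$$

Let $\chi(p)=\chi_0(p/\ell)$, where $\chi_0$ is a fixed smooth function equal to 1 for $|p|\le10$ and to 0 for $|p|\ge20$. Parametrize a line meeting its support by arclength $t$, measured from the point nearest the origin. Put $t_2=40\ell$ and $g(t)=\chi(t)/(t_2-t)$. Then

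$$\chi(t)=\int(t-t_1)_+(t_2-t)\,g''(t_1)\,dt_1,\qquad\int|g''|\lesssim\ell^{-2}.$$

So (22) shows that, on every line,

$$\Big|\int\chi K^\rho\,dt\Big|\lesssim\omega\zeta/\rho. \tag{23}$$

*Step 2: Radon inversion.* Choose $\Lambda=2^jW$ in $[1/\zeta,2/\zeta]$. Put $\psi=\phi-\phi_2$ and $f_\rho=\mathbf 1_T*\psi_\rho$, where $\mathbf 1_T$ is the indicator of $T$. Since

$$\phi_\rho*\phi_\rho-\phi_{2\rho}*\phi_{2\rho}=(\phi_\rho+\phi_{2\rho})*\psi_\rho,$$

telescoping gives

$$\int_T\bar K=\int_TK^\Lambda*\phi_\Lambda+\sum_{\rho=W,2W,\dots,\Lambda/2}\int(K^\rho+K^{2\rho})f_\rho. \tag{24}$$

The first term on the right is $O(\omega/\Lambda^2)=O(\omega\zeta)$.

Let $R_\theta f(s)$ denote the integral of $f$ over the line $\langle p,\theta\rangle=s$. The Radon inversion formula [5] states that

$$f_\rho(p)=\int_{\mathbb S^1}g_\theta(\langle p,\theta\rangle)\,d\theta,\qquad\widehat{g_\theta}(\tau)=\frac{|\tau|}{4\pi}\,\widehat{R_\theta f_\rho}(\tau).$$

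Thus $g_\theta=\big(k(\cdot/\rho)\big)''*R_\theta\mathbf 1_T$, where $\hat k(\tau)=-\hat\psi(\tau\theta)/(4\pi|\tau|)$. The function $\psi$ is radial and has integral zero. So $\hat k$ is independent of $\theta$ and equals $|\tau|$ times a Schwartz function. It follows that $\hat k$ and $\tau\hat k$ lie in $H^1(\mathbb R)$, and hence $k,k'\in L^1$.

The function $R_\theta\mathbf 1_T$ is a tent function. As measures, its first derivative has total variation $O(1)$, and its second has total variation $O(\sum_e|\langle e,\theta\rangle|^{-1})$, where $e$ runs over the unit directions of the sides of $T$. Moving one or both derivatives onto it gives

$$\|g_\theta\|_1\lesssim\sum_e\min\Big(1,\frac\rho{|\langle e,\theta\rangle|}\Big),\qquad\int_{\mathbb S^1}\|g_\theta\|_1\,d\theta\lesssim\rho\log(1/\eta).$$

Since $\chi=1$ on the support of $f_\rho$, (23) yields

$$\Big|\int K^\rho f_\rho\Big|=\Big|\iint g_\theta(s)\,R_\theta(\chi K^\rho)(s)\,ds\,d\theta\Big|\lesssim\omega\zeta\log(1/\eta).$$

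The same argument applies to $K^{2\rho}$. The sum in (24) has $O(\log(1/\eta))$ terms, which proves the lemma. ∎

### 3.7 Proof of the Proposition

Smoothing could have hidden a narrow valley along which the true geodesic runs. The next lemma rules this out: the true midpoint $o$ remains almost critical after smoothing.

**Lemma 6.** *The function $P(v)=\bar Q(-e_1,v)+\bar Q(v,e_1)$ satisfies $|\nabla P(0)|\lesssim\omega\zeta$.*

*Proof.* All vectors $u,w,v\in\Pi$ in this proof have length $O(W)$. Put $a_u=F(-e_1+u)$, $b_w=F(e_1+w)$ and

$$G(u,w)=2d(a_u,o)^2+2d(o,b_w)^2-d(a_u,b_w)^2 .$$

Then $G\ge0$ and $G(0,0)=0$.

The minimum of $y\mapsto2d(a_u,y)^2+2d(y,b_w)^2$ is $d(a_u,b_w)^2$, attained at the midpoint of $a_u$ and $b_w$. By (U1), (U2) and (14), this midpoint lies within $O(W)$ of $o$. So, for a large constant $C$,

$$G(u,w)=2\max_{y\in B(o,CW)}\big(d(a_u,o)^2-d(a_u,y)^2+d(b_w,o)^2-d(b_w,y)^2\big).$$

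Write $E=\eta^{2+2\kappa}$. By Lemma 3 and (14), the expression being maximized equals its value at $u=w=0$ plus $2\langle u+w,U(o,y)\rangle+O(E)$. Hence $G(u,w)$ depends only on $u+w$, up to $O(E)$. Lemma 3 also gives

$$G(u,w)-G(u,0)-G(0,w)=[a,a_u;b,b_w]=2\langle u,w\rangle+O(E).$$

It follows that $\Gamma(u)=G(u,0)-|u|^2$ satisfies

$$\Gamma(u+w)=\Gamma(u)+\Gamma(w)+O(E).$$

Since $\Gamma(0)=0$ and $\Gamma(\pm u)\ge-|u|^2$, we have $|\Gamma(u)|\le|u|^2+O(E)$. Splitting $u$ into $j=\lceil\eta^{-2\kappa}\rceil$ equal parts improves this to

$$|\Gamma(u)|\lesssim W^2/j+jE\lesssim\eta^2.$$

Thus $G(u,w)=|u+w|^2+O(\eta^2)$.

Take $p=-e_1+v$ and $p'=e_1+v$. By (15), the last estimate becomes

$$2Q(p,0)+2Q(0,p')-Q(p,p')=O(\omega^2).$$

Since $v$ is the midpoint of $p$ and $p'$, we also have $Q(p,p')=2Q(p,v)+2Q(v,p')$. Therefore

$$Q(p,v)+Q(v,p')=Q(p,0)+Q(0,p')+O(\omega^2).$$

By (19), this persists for all $p,p'$ within $O(W)$ of $-e_1,e_1$. For such $p,p'$, the left side is thus independent of $v$ up to $O(\omega^2)$. Averaging over translations gives $P(v)-P(0)=O(\omega^2)$ for $|v|\le W$. Finally, take $|v|=\zeta W$. By (20) and (21),

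$$|\nabla P(0)|\lesssim\frac{\omega^2}{\zeta W}+\zeta W\cdot\frac\omega W\lesssim\omega\zeta.\qquad∎$$

*Proof of the Proposition.* On the disc $\{|p|\le4\}$, define

$$\Theta(p)=\int_0^1s(1-s)\bar K(sp)\,ds,\qquad h^*_p(z,z)=\Theta(p)\det(p,z)^2 .$$

A direct calculation, followed by two integrations by parts in $s$, gives

$$K[h^*]=(p\cdot\nabla+2)(p\cdot\nabla+3)\Theta=\bar K.$$

Saint-Venant's compatibility theorem says that a smooth field on a disc with $K=0$ is a symmetrized gradient. So $\bar h=h^*+\nabla V+(\nabla V)^{\mathsf T}$ for a smooth vector field $V$. Let $T$ be the triangle with vertices $0,p,p'$. Integration along $[p,p']$ gives

$$\bar Q(p,p')=2\langle p'-p,V(p')-V(p)\rangle+|\det(p,p')|\int_0^1\Big(\int_{\tau T}\bar K\Big)d\tau .$$

Put $\omega'=\omega\zeta\log^2(1/\eta)$. By Lemma 5, the last term is $O(\omega'|\det(p,p')|)$. With $V_0=4V(0)-2V(e_1)-2V(-e_1)$, we obtain

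$$\nabla P(0)=V_0+O(\omega')$$

and, for $p=\log_oc$,

$$\bar Q(p,-e_1)+\bar Q(p,e_1)-2\bar Q(p,0)-\tfrac12\bar Q(-e_1,e_1)=\langle p,V_0\rangle+O(\omega').$$

By Lemma 6, the right side is $O(\omega')$. By (18), replacing $\bar Q$ by $Q$ costs $O(\omega W)$. Then (15) gives $S(a,b;F(p))=O(\omega')$.

It remains to replace $F(p)$ by $c$. By (14) and (U2), $d(c,F(p))=O(\omega)$. Since $U(o,a)+U(o,b)=0$, (10) gives

$$S(a,b;F(p))-S(a,b;c)=[o,a;F(p),c]+[o,b;F(p),c]=O(\eta\omega).$$

So $S(a,b;c)=O(\omega')$, which is (5). ∎

### 3.8 Curved examples: Proof of Theorem 3

Give $\mathbb R^n$ the metric $dr^2+f(r)^2g_{\mathbb S^{n-1}}$. Here $f$ is smooth, convex and not linear, with $f(r)=r$ near 0 and $f'\le1+\tau$ for a small $\tau>0$. This manifold is complete, simply connected and nonpositively curved, and it is not flat. Moreover,

$$|x-y|\le d(x,y)\le(1+\tau)|x-y|. \tag{25}$$

The compactness argument in the proof of Theorem 1 shows that it is $\varepsilon$-flat for small $\tau$.

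*i)* Let $n=2$. By Crofton's formula [13], $d(x,y)$ is a constant multiple of the invariant measure of the set of complete geodesics separating $x$ from $y$. So $d$ is an integral of squared differences of indicator functions. Hence $\sqrt d$ embeds in a Hilbert space, and $k_1$ is valid.

*ii)* We may assume $1<q<2$. Constants now depend on $n,N,q$. Given $N$ distinct points, take a Euclidean minimum spanning tree. For an edge $e=xx'$ of Euclidean length $|e|$, put $\mu_e=|e|^{-q/2}(\mathbf 1_{x'}-\mathbf 1_x)$. These form a basis of the zero-mass measures on the points. Let $G$ be the matrix of $\mathcal E$ in this basis, and $G^0$ the matrix of its Euclidean counterpart $\mathcal E^0$.

We first bound $G^0$ from below. Deleting $e$ splits the points into two sets at distance at least $|e|$. Let $b$ be a fixed smooth function supported in the open unit ball, with $b(0)=1$. Put

$$u(x)=1-\prod_i\big(1-b((x-x_i)/|e|)\big),$$

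where $x_i$ runs over one of the two sets. Then $u=1$ on that set and $u=0$ on the other. By scaling, $\int|\hat u|^2|\xi|^{n+q}\,d\xi\lesssim|e|^{-q}$. For $\mu=\sum m_e\mu_e$ we have

$$\Big|\int u\,d\mu\Big|=|m_e|\,|e|^{-q/2},\qquad\mathcal E^0(\mu,\mu)=c_{n,q}\int|\hat\mu|^2|\xi|^{-n-q}\,d\xi,$$

with $c_{n,q}>0$. Cauchy–Schwarz gives $m_e^2\lesssim\mathcal E^0(\mu,\mu)$. So the least eigenvalue of $G^0$ has a positive lower bound that is independent of the points.

Next, take edges $e=xx'$ and $e'=yy'$ with $|e|\le|e'|$. Let $D$ be the Euclidean diameter of their endpoints. We claim that, in both metrics,

$$|\mathcal E(\mathbf 1_{x'}-\mathbf 1_x,\mathbf 1_{y'}-\mathbf 1_y)|\lesssim|e|\,|e'|\,D^{q-2}. \tag{26}$$

If $|e'|\ge D/100$, this follows from the triangle inequality. Otherwise the four squared cross distances are comparable to $D^2$, and their first differences are $O(|e|D)$ and $O(|e'|D)$. Their mixed difference is $O(|e||e'|)$, by the inequality $|[x,x';y,y']|\le2d(x,x')d(y,y')$, which holds in CAT(0) spaces [1]. Interpolating the four values bilinearly and differentiating the power $q/2$ once in each variable gives (26).

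Put $t=|e|/D$. By (25) and (26),

$$|G_{ee'}-G^0_{ee'}|\lesssim\min\big(\tau t^{-q},\,t^{1-q/2}\big).$$

This tends to zero with $\tau$, uniformly in $t$. Hence, for small $\tau$, the matrix $G$ is positive definite for every choice of $N$ points. ∎

## 4 Implications for data manifolds and related work

The theorems need neither symmetry nor a formula for the distance, so they apply to learned metrics. For example, fix $q>1$. Every Riemannian metric within a sufficiently small multiplicative factor of a Euclidean one is $\varepsilon(q)$-flat. If it has nonzero curvature anywhere, then $k_q$ is not valid. The permitted factor does not depend on the dimension, and no decay or derivative bound is required. This covers perturbations of the Log-Euclidean metric on positive definite matrices.

The *fractional index* $\beta_M$ is the supremum of the exponents $q$ for which $k_q$ is valid. A fractional Brownian field with Hurst index $H$ exists on $M$ exactly when $2H\le\beta_M$ [7]. Validity of a geodesic Matérn kernel of smoothness $\nu$ at all length scales implies validity of $k_{\min(2\nu,2)}$; see [10, Sec. 2]. Theorem 1 therefore gives the following.

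**Corollary.** *No complete Riemannian manifold has fractional index in $[q_0,2)$. A complete non-Euclidean manifold carries no fractional Brownian field with $H\ge q_0/2$, and no geodesic Matérn kernel with $\nu\ge q_0/2$ that is PD at all length scales.*

### 4.1 Relation to previous work

The closest result is the case $q=2$ of Theorem 1, due to Feragen, Lauze and Hauberg [4]; see also Jayasumana et al. [8]. Its four-point mechanism goes back to Wilson [18]. Istas [7] excluded $q>2$.

Below 2, the earlier results known to us need special structure. They treat homogeneous spaces [3, 6], manifolds with minimal closed geodesics [11, 16], cylinders [17], and products with a line, including positive definite matrices [10]. We know of no earlier rigidity theorem for arbitrary complete manifolds at any exponent below 2. A separate line of work excludes even a single Gaussian bandwidth on particular classes of manifolds [2, 9]. Our hypothesis concerns all bandwidths.

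Several ingredients have precedents:

- Configurations of zero energy are central to Venet's obstruction [16]. Our tubes have nearly zero energy.
- Averaging along an exact line factor gains one power of the transverse distance, as in Li [10, Lemma 1]. Step 1 of Lemma 3 obtains a related gain without a product structure.
- Step 3 of Lemma 3 uses the device behind Marchaud's inequality. The iteration in Section 3.2 follows the improvement-of-flatness scheme of regularity theory.
- Linearizing distances by line integrals, and the Saint-Venant operator, are standard in tensor tomography [15].
- Theorem 3 i) is an instance of the classical integral-geometric construction of Lévy fields; compare [11]. The lower bound on $G^0$ is a form of Pitt's local nondeterminism [12].

## 5 What experiments can detect

A common test of a geodesic kernel, used in [4], is to compute the spectrum of a Gram matrix. For $q=2$, four suitably chosen points and a suitable bandwidth expose any complete non-Euclidean manifold. Indeed, Lemma 1 uses only four points. If $k_2$ is valid on every quadruple, then $S\equiv0$, and (3) makes the manifold Euclidean.

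For $q_0\le q<2$, no sample size has this property. Given $N$, the manifold of Theorem 3 ii) passes every test on $N$ points at every bandwidth. By Theorem 1, its kernel is nevertheless invalid.

## 6 Discussion and outlook

The conflict between curvature and positive definiteness found in [4] persists on a whole interval of exponents, and this interval does not shrink with the dimension. Near Euclidean space it persists for all $q>1$ and ends exactly at the Laplacian kernel.

We have not computed $q_0$, and the value our proof yields is very close to 2. We also do not determine whether Theorem 1 holds for every $q>1$. By Theorem 2, a counterexample would have to contain a triangle that is non-Euclidean by a definite amount, so it could not be a small perturbation of a flat metric.
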